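# Minty vector variational inequalities without compactness: a simultaneous Bishop–Phelps theorem in three classes of Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that countably many convex minimization problems, or approximately solvable Minty variational inequalities, on bounded closed convex sets become solvable after one and the same arbitrarily small linear perturbation. The Banach space must have the point of continuity property, or embed in an L-embedded space, or embed in an order continuous Banach lattice and contain no copy of $c_0$. This covers $L_1[0,1]$ and the Asplund predual of the James tree space, where the perturbations that solve even one problem can form a meagre set. Consequently, in these spaces a convex vector optimization problem on such a set can be perturbed so that the values at Minty solutions are dense in its Pareto front. In a Banach lattice these results hold exactly when the lattice does not contain $c_0$. If one common perturbation is always to solve uncountably many weighted sums, the Radon–Nikodým property is necessary.

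**Keywords** Minty vector variational inequality · Vector optimization problem · Bishop–Phelps theorem · Asplund space · Banach lattice

## 1 Introduction

Giannessi [15] showed that the efficient solutions of a differentiable convex vector optimization problem are the solutions of a Minty vector variational inequality. This principle was extended to pseudoconvex objectives in [27] and to nonsmooth invex objectives in [1]. Chen and Huang [9] carried it to Asplund spaces by means of the limiting subdifferential, and they also addressed the existence of solutions. Their Theorem 4.3 gives a solution of the weak Minty inequality under a coercivity condition relative to a norm compact set. The kernel in that theorem is skew and affine in its first variable. Each objective is therefore a pointwise maximum of affine functions, and hence convex.

Without compactness, even a linear objective on a bounded closed convex set may have no minimizer. For one convex objective, the theorems of Bishop and Phelps [4] and of Brøndsted and Rockafellar [8] restore existence in every Banach space by a small linear perturbation. A vector problem needs more. Its Pareto front is described by infinitely many scalar problems, and the same perturbation has to solve all of them.

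Under the Radon–Nikodým property (RNP), Stegall's principle [26] provides a residual set of perturbations for each scalar problem, so Baire's theorem handles countably many at once. The same argument shows that the norm-attaining functionals span the dual (see [2,17]). Without the RNP the sets of good perturbations can be meagre, and they can be disjoint. In the Asplund space $c_0$, Edelstein and Thompson [12] found two bounded closed convex bodies with no common nonzero support functional. Read [23], Rmoutil [24], Kadets, López, Martín and Werner [17] and Martín [21] constructed norms on $c_0$ whose norm-attaining functionals have very little linear structure. The closest positive result known to us is that of Borwein, Jiménez-Sevilla and Moreno [5]: under the convex point of continuity property, two equivalent norms have a common nonzero norm-attaining functional.

In this paper we prove a simultaneous Bishop–Phelps theorem for countably many problems in three classes of spaces, none of which is contained in the class of RNP spaces (Theorem 3.1). The problems may be variational inequalities without a potential. For convex objectives on bounded closed convex sets in these spaces, we deduce that a dense part of the Pareto front is attained at solutions of the strong Minty and Stampacchia inequalities after one small perturbation (Theorem 4.1). We then show that the hypothesis on the space is exact for Banach lattices (Corollary 5.1). Finally, for a common perturbation of the objectives, countability cannot be dropped in any space without the RNP (Theorem 5.2).

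## 2 Preliminary results

Throughout, $X$ is a real Banach space with dual $X^*$ and closed unit ball $B_X$. For a continuous convex function, $\partial$ denotes the convex subdifferential, which agrees with the limiting subdifferential used in [9] (see [22]). A space $Y$ is *L-embedded* if $Y^{**}=Y\oplus Y_s$ for a subspace $Y_s$ such that $\|y+s\|=\|y\|+\|s\|$ for $y\in Y$ and $s\in Y_s$.

**Definition 2.1** $X$ is called *admissible* if at least one of the following holds.

- **(P)** $X$ has the point of continuity property: every nonempty bounded subset has nonempty relatively weakly open subsets of arbitrarily small diameter.
- **(L)** $X$ is isomorphic to a subspace of an L-embedded space.
- **(O)** $X$ contains no copy of $c_0$ and is isomorphic to a subspace of an order continuous Banach lattice.

**Remark 2.1** Every space with the RNP satisfies (P). So does the predual of the James tree space, which has separable dual, hence is Asplund, and fails the RNP (see [13]). All spaces $L_1(\mu)$ and all preduals of von Neumann algebras are L-embedded [16, Chap. IV]. Every Banach lattice without a copy of $c_0$ is order continuous [19, Sect. 1.a], and so satisfies (O).

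**Definition 2.2** A function $g:X\times X^*\to[0,+\infty]$ is a *gap function* if

- **(G1)** $(x,u)\mapsto g(x,u)+\langle u,x\rangle$ is convex;
- **(G2)** $\inf_{x\in X}g(x,u)=0$ for every $u\in X^*$;
- **(G3)** each $g(\cdot,u)$ is lower semicontinuous, and there is $R\ge1$ such that $g(x,u)=+\infty$ for $\|x\|>R$ and $g(x,u)\le g(x,v)+2R\|u-v\|$ for all $x,u,v$.

**Example 2.1** Let $h$ be proper, convex and lower semicontinuous with bounded domain, and let $h^*$ be its conjugate. Then
$$g(x,u)=h(x)+h^*(u)-\langle u,x\rangle$$
is a gap function. The zeros of $g(\cdot,u)$ are the minimizers of $h-u$.

**Example 2.2** Let $S$ be nonempty, bounded, closed and convex, and let $T:S\rightrightarrows X^*$ have nonempty values. Put
$$g_T(x,u)=\sup\{\langle \xi-u,x-y\rangle: y\in S,\ \xi\in T(y)\}\quad(x\in S),$$
and $g_T(x,u)=+\infty$ for $x\notin S$. The choice $y=x$ gives $g_T\ge0$, and (G1) and (G3) are immediate. We call $T$ *approximately solvable* if (G2) also holds. The zeros of $g_T(\cdot,u)$ are the solutions of the Minty inequality for $T-u$ on $S$.

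**Lemma 2.1** ([7]) *Let $\preceq$ be a reflexive and transitive relation on a nonempty set in which every increasing sequence has an upper bound. Let $\psi$ be a real nondecreasing function on this set that is bounded above. Then there is an element $a$ such that $a\preceq b$ implies $\psi(b)=\psi(a)$.*

**Lemma 2.2** *Let $E$ be an order continuous Banach lattice.*

*(i) $E$ has an equivalent lattice norm in which, for each fixed $z$, the two inequalities $\limsup_N\|z\pm w_N\|\le\|z\|$ imply $w_N\to0$.*

*(ii) If $(x_n)$ is bounded and $z\in E$, there are $p_N\in\operatorname{conv}\{x_n:n\ge N\}$ such that $\big\|\,|p_n-p_m|\wedge|z|\,\big\|\to0$ as $n,m\to\infty$.*

*Proof* (i) By [10], $E$ has an equivalent locally uniformly convex lattice norm. The two inequalities give $\|z\pm w_N\|\to\|z\|$. Since $\|2z+w_N\|\ge3\|z\|-\|z-w_N\|$, we also have $\|z+(z+w_N)\|\to2\|z\|$. Local uniform convexity gives $w_N\to0$.

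(ii) The band generated by $z$ and the $x_n$ has a weak unit. By [19, Theorem 1.b.14] it can be identified with a continuously embedded ideal of $L_1(\mu)$, where $\mu$ is a probability. By Komlós' theorem [18], the arithmetic means $s_N$ of some subsequence of $(x_n)$ converge almost everywhere to a finite limit. Put $p_N=2s_{2N}-s_N$. The functions $\sup_{n,m\ge N}(|p_n-p_m|\wedge|z|)$ belong to the ideal and decrease to zero. By order continuity their norms tend to zero. □

The next lemma is a form of the Brøndsted–Rockafellar theorem of Marques Alves and Svaiter [20]. We include its short proof.

**Lemma 2.3** *Let $g\ge0$ satisfy (G1) and (G2). Let $Z(g)$ be the closed set of norm limits of sequences $(x_n,u_n)$ with $g(x_n,u_n)\to0$. For the norm $\|x\|+\|u\|$ on $X\times X^*$,*
$$\operatorname{dist}\big((x,u),Z(g)\big)\le8\sqrt{g(x,u)}.$$

*Proof* Let $g(x_0,u_0)\le\eta$, where $\eta>0$. The hypotheses are invariant under translation, so assume $(x_0,u_0)=(0,0)$. Put $F(x,u)=g(x,u)+\langle u,x\rangle$. By (G2), for $(v,w)\in X^*\times X^{**}$,
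$$F^*(v,w)\ge\sup_x\{\langle v,x\rangle+\langle w,v\rangle-F(x,v)\}=\langle w,v\rangle .$$
Fenchel duality gives
$$\inf_{x,u}\Big\{F(x,u)+\tfrac12\|x\|^2+\tfrac12\|u\|^2\Big\}
=\max_{v,w}\Big\{-F^*(v,w)-\tfrac12\|v\|^2-\tfrac12\|w\|^2\Big\}\le0 .$$
Choose $(x,u)$ such that
$$g(x,u)+\Big[\langle u,x\rangle+\tfrac12\|x\|^2+\tfrac12\|u\|^2\Big]\le\eta/4 .$$
Both terms are nonnegative, so each is at most $\eta/4$. By convexity,
$$\tfrac14\langle u,x\rangle\le F(x/2,u/2)\le\tfrac12\eta+\tfrac12g(x,u)+\tfrac12\langle u,x\rangle,$$
whence $-\langle u,x\rangle\le5\eta/2$. It follows that $(\|x\|+\|u\|)^2\le11\eta$.

Thus a step of length at most $4\sqrt\eta$ reduces the bound on $g$ from $\eta$ to $\eta/4$. Iteration produces a point of $Z(g)$ within $8\sqrt\eta$ of $(x_0,u_0)$. □

## 3 Simultaneous solvability

The idea is to add the problems together by an infimal convolution and to split a suitable solution of the sum into solutions of the summands. An obstruction to splitting produces a sequence of the following kind.

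**Definition 3.1** Let $(M,d)$ be a metric space, and give $X\times M$ the sum metric. Let $Z\subset X\times M$ and $(z,u)\in Z$. For a bounded sequence $(y_n)$ in $X$ put $C_N=\operatorname{conv}\{y_n:n\ge N\}$. The sequence is *flat at* $(z,u)$ if
$$\lim_{N\to\infty}\ \sup_{p,q\in C_N}\operatorname{dist}\big((z+p-q,u),Z\big)=0 .$$

**Lemma 3.1** *Let $X$ be admissible and let $M$ be complete. Let $Z\subset X\times M$ be nonempty and closed, with bounded projection on $X$. Then there is $(z,u)\in Z$ such that every sequence flat at $(z,u)$ satisfies*
$$\bigcap_N\overline{C_N}\ne\emptyset. \tag{3.1}$$

*Proof* The statement is unaffected by an equivalent renorming.

*Case (P).* Let $\tau$ be the product of the weak topology of $X$ and the topology of $M$. Starting from $O_0=X\times M$, we choose $\tau$-open sets $O_k$ with
$$Z\cap O_k\neq\emptyset,\qquad \operatorname{cl}_\tau O_k\subset O_{k-1},\qquad \operatorname{diam}(Z\cap O_k)\le2/k .$$
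To obtain $O_k$, first use regularity to find a $\tau$-open product $V\times U$ that meets $Z$, has $\tau$-closure in $O_{k-1}$, and satisfies $\operatorname{diam}U\le1/k$. Then apply (P) to the projection of $Z\cap(V\times U)$ on $X$, and shrink $V$ accordingly.

By completeness there is $(z,u)\in Z\cap\bigcap_kO_k$. Within $Z$, $\tau$-convergence to this point implies metric convergence.

Let $(y_n)$ be flat at $(z,u)$, and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. Along the filter generated by the sets $A\times A$, $A\in\mathcal U$, the differences $y_n-y_m$ tend weakly to zero. By flatness, the points $(z+y_n-y_m,u)$ are at vanishing distance from points of $Z$. These points of $Z$ converge to $(z,u)$ in $\tau$, and hence in the metric. So $(y_n)$ is norm Cauchy along $\mathcal U$, and its limit belongs to every $\overline{C_N}$.

*A common step for (L) and (O).* Let $\Delta:X\times X\to[0,\infty)$ be Lipschitz, vanish on the diagonal and satisfy the triangle inequality. Symmetry is not required. Suppose also that
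$$\text{every bounded sequence with }\sum_k\Delta(z_k,z_{k+1})<\infty\text{ converges.} \tag{3.2}$$
Define a reflexive and transitive relation on $Z$ by
$$(z,u)\preceq(z',u')\iff \Delta(z,z')+d(u,u')\le\|z'\|-\|z\| .$$
An increasing sequence converges by (3.2) and the completeness of $M$, and its limit is an upper bound in $Z$. Lemma 2.1, with $\psi(z,u)=\|z\|$, gives $(z,u)\in Z$ such that
$$\|z'\|-\|z\|\le\Delta(z,z')+d(u,u')\quad\text{for all }(z',u')\in Z .$$
Indeed, a point violating this inequality would be a successor with larger $\psi$. Consequently, if $(y_n)$ is flat at $(z,u)$ and $w_N\in C_N-C_N$, then
$$\limsup_N\big(\|z+w_N\|-\|z\|-\Delta(z,z+w_N)\big)\le0. \tag{3.3}$$

*Case (L).* Regard $X$ as a subspace of an L-embedded space $Y$. Take $\Delta(z,z')=\frac14\|z-z'\|$, and let $(z,u)$ be as above. Let $(y_n)$ be flat at this point, and let $a\in Y^{**}$ be a weak\* cluster point of $(y_n)$. Write $a=b+s$ with $b\in Y$ and $s\in Y_s$. If $s=0$, then $b$ lies in every $\overline{C_N}$ by Mazur's theorem. Suppose that $\sigma=\|s\|>0$.

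We claim that $a$ is in the weak\* closure of
$$D_N=C_N\cap(b+2\sigma B_Y).$$
Let $V$ be a convex weak\* open neighbourhood of $a$. Then $a$ is in the weak\* closure of $C_N\cap V$. By Goldstine's theorem it is also in the weak\* closure of $b+\sigma B_Y$. Hence zero is in the weak closure, and so in the norm closure, of the convex set $(C_N\cap V)-(b+\sigma B_Y)$. Therefore $V$ meets $D_N$, which proves the claim.

By weak\* lower semicontinuity of the norm, there is $p_N\in D_N$ with
$$\|z+p_N-b\|>\|z+s\|-\sigma/4=\|z\|+3\sigma/4 .$$
For the same reason there is then $q_N\in D_N$ with
$$\|z+p_N-q_N\|>\|z+p_N-a\|-\sigma/4=\|z+p_N-b\|+3\sigma/4 .$$
Thus $w_N=p_N-q_N$ satisfies $\|z+w_N\|-\|z\|>3\sigma/2$, whereas $\Delta(z,z+w_N)\le\sigma$. This contradicts (3.3).

*Case (O).* Regard $X$ as a subspace of an order continuous lattice normed as in Lemma 2.2(i). Put
$$\rho(z,z')=|z|+|z'-z|-|z'|\ge0,\qquad \Delta(z,z')=\|\rho(z,z')\| .$$
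Since $\rho(z,z'')\le\rho(z,z')+\rho(z',z'')$, the triangle inequality holds. For a sequence as in (3.2), the sums
$$\sum_{k<n}|z_{k+1}-z_k|=|z_n|-|z_1|+\sum_{k<n}\rho(z_k,z_{k+1})$$
are bounded in norm. Hence all finite sums $\sum_k\pm(z_{k+1}-z_k)$ are uniformly bounded. As $X$ contains no copy of $c_0$, the series $\sum_k(z_{k+1}-z_k)$ converges by the Bessaga–Pełczyński theorem [3]. So (3.2) holds.

Let $(z,u)$ be given by the common step, and let $(y_n)$ be flat there. Choose $p_N\in C_N$ by Lemma 2.2(ii). Take arbitrary $n_N,m_N\ge N$ and put $w_N=p_{n_N}-p_{m_N}$. Since
$$\rho(z,z\pm w_N)\le2\,(|z|\wedge|w_N|),$$
we have $\Delta(z,z\pm w_N)\to0$. Applying (3.3) to $w_N$ and to $-w_N$ gives $\limsup_N\|z\pm w_N\|\le\|z\|$, and so $w_N\to0$. Thus $(p_N)$ is Cauchy, and its limit proves (3.1). □

**Theorem 3.1** *Let $X$ be admissible and let $g_1,g_2,\dots$ be gap functions. Then the set of $u\in X^*$ for which every $g_j(\cdot,u)$ has a zero is norm dense in $X^*$.*

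*In particular, if $h_1,h_2,\dots$ are proper, convex and lower semicontinuous functions with bounded domains, then for a dense set of $u\in X^*$ all the functions $h_j-u$ attain their minima.*

*Proof* Let $R_j$ be the constant in (G3) for $g_j$, and put $c_j=2^{-j}/R_j$. Define
$$G(z,u)=\inf\Big\{\sum_jc_jg_j(x_j,u):\ \|x_j\|\le R_j,\ \sum_jc_jx_j=z\Big\}.$$
The function $G(z,u)+\langle u,z\rangle$ is the infimum, over the same tuples, of
$$\sum_jc_j\big[g_j(x_j,u)+\langle u,x_j\rangle\big].$$
It is therefore convex. Also $G\ge0$, and $G$ satisfies (G2) because each $g_j$ does and $\sum_jc_j\le1$. Finally, $G(z,u)=+\infty$ for $\|z\|>1$, and
$$G(z,u)\le G(z,v)+2\|u-v\|. \tag{3.4}$$

Let $M\subset X^*$ be a nonempty open set, with a complete metric that induces its norm topology. Put $Z=Z(G)\cap(X\times M)$. This set is closed in $X\times M$, and its projection on $X$ lies in $B_X$. It is nonempty by (G2) and Lemma 2.3. Choose $(z,u)\in Z$ by Lemma 3.1.

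By the definition of $Z(G)$ and (3.4), there are tuples $(x_j^n)_j$ such that
$$z^n:=\sum_jc_jx_j^n\to z,\qquad \gamma_n:=\sum_jc_jg_j(x_j^n,u)\to0 .$$
Fix $j$ and put $y_n=c_jx_j^n$. We show that $(y_n)$ is flat at $(z,u)$. In the $m$th tuple, replace the $j$th entry by $x_j^n$. This gives
$$G(z^m+y_n-y_m,u)\le\gamma_n+\gamma_m. \tag{3.5}$$
Let $p=\sum_{n\ge N}\alpha_ny_n$ and $q=\sum_{m\ge N}\beta_my_m$ be finite convex combinations, and put $z'=\sum_m\beta_mz^m$. Averaging (3.5) with the weights $\alpha_n\beta_m$ gives
$$G(z'+p-q,u)\le2\sup_{n\ge N}\gamma_n .$$
By Lemma 2.3, the norm distance from $(z+p-q,u)$ to $Z(G)$ is at most
$$\sup_{m\ge N}\|z^m-z\|+8\Big(2\sup_{n\ge N}\gamma_n\Big)^{1/2},$$
which tends to zero. Since $M$ is open and its metric induces the norm topology, $(y_n)$ is flat for $Z$ at $(z,u)$.

By (3.1), there is a point $x_j$ in $\overline{\operatorname{conv}}\{x_j^n:n\ge N\}$ for every $N$. The function $g_j(\cdot,u)$ is convex and lower semicontinuous, so
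$$g_j(x_j,u)\le c_j^{-1}\sup_{n\ge N}\gamma_n\quad\text{for every }N .$$
Hence $g_j(x_j,u)=0$. The functional $u\in M$ does not depend on $j$, and $M$ was arbitrary. □

Let $\operatorname{NA}(X)$ denote the set of norm-attaining functionals on $X$.

**Corollary 3.1** *Let $X\ne\{0\}$ be admissible, with any equivalent norm.*

*(i) Countably many nonempty bounded closed convex sets have a dense set of common support functionals.*

*(ii) For every countable $Q\subset X^*$, the set of $u$ with $u+Q\subset\operatorname{NA}(X)$ is dense. In particular, $X^*=\operatorname{NA}(X)-\operatorname{NA}(X)$.*

*(iii) No nonempty bounded closed convex set $S$ is antiproximinal. That is, some point outside $S$ has a nearest point in $S$.*

*Proof* For (i), apply Theorem 3.1 to the indicator functions of the sets. For (ii), apply it to the functions equal to $-q$ on $B_X$ and to $+\infty$ elsewhere, where $q\in Q$.

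For (iii), use (i) to find $u\ne0$ that attains its maximum on $S$ at $x$ and its norm at a unit vector $e$. For $y\in S$,
$$\|u\|\,\|x+e-y\|\ge\langle u,x+e-y\rangle\ge\|u\| .$$
So $x+e\notin S$, and $x$ is a nearest point to $x+e$. □

**Remark 3.1** The role of points of continuity in this question was discovered in [5], and case (P) develops that idea. Cases (L) and (O) need a different mechanism, because the unit ball of $L_1[0,1]$ has no point of continuity. We know of no earlier proof of Corollary 3.1(iii) for $L_1[0,1]$. Part (ii) shows that the RNP is not characterized by the property that $\operatorname{NA}(X)$ spans $X^*$ for every equivalent norm.

**Remark 3.2** For minimization problems, (P) can be weakened to the hypothesis of [5], namely that every nonempty bounded closed convex set has a point of weak-to-norm continuity.

After subtracting a given functional and constants, assume $\inf h_j=0$. For $\delta>0$ put
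$$H(z)=\inf_{(x_j)}\Big\{\sum_jc_jh_j(x_j)+\delta\Big\|z-\sum_jc_jx_j\Big\|\Big\}.$$
This function is convex and $\delta$-Lipschitz, its infimum is zero, and $K=\{H\le1\}$ is bounded. Let $z$ be a point of continuity of $K$. Choose minimizing tuples for $H(z)$ such that each sequence $(h_j(x_j^n))_n$ converges.

Exchanging one entry gives $\limsup_{n,m}H(z+c_jx_j^n-c_jx_j^m)\le1$. Since $\inf H<1$, the distance of these points from $K$ tends to zero. The ultrafilter argument of case (P) shows that each $(x_j^n)_n$ is relatively norm compact. By diagonalization and Fatou's lemma, the infimum defining $H(z)$ is attained at some $(x_j)$. Every $u\in\partial H(z)$ has $\|u\|\le\delta$. It belongs to every $\partial h_j(x_j)$, because
$$H(z+c_j(y-x_j))\le H(z)+c_j\big(h_j(y)-h_j(x_j)\big)\quad\text{for all }y .$$

## 4 Minty vector variational inequalities

Let $S\subset X$ be nonempty, bounded, closed and convex, and let $f=(f_1,\dots,f_l):S\to\mathbb R^l$. For $u\in X^*$ put $f^u=(f_1-u,\dots,f_l-u)$. We consider the following problems.

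**(VOP)$_u$** Minimize $f^u(x)$ subject to $x\in S$.

**(MVVI)$_u$** Find $x\in S$ such that, for all $y\in S$ and all $\xi_i\in\partial f_i(y)$,
$$\big(\langle\xi_i-u,y-x\rangle\big)_{i=1}^l\notin-\mathbb R^l_+\setminus\{0\}.$$

**(SVVI)$_u$** Find $x\in S$ and $\xi_i\in\partial f_i(x)$ such that the same relation holds for all $y\in S$.

A point $x\in S$ is *efficient* if $f^u(y)-f^u(x)\notin-\mathbb R^l_+\setminus\{0\}$ for all $y\in S$. The *Pareto front* $P^u$ is the set of points that are minimal, for the componentwise order, in
$$E^u=\overline{f^u(S)+\mathbb R^l_+}.$$
Its points need not be values of $f^u$. We write $\Sigma_l$ for the simplex of nonnegative weights with sum one.

**Theorem 4.1** *Let $X$ be admissible, let $S\subset X$ be nonempty, bounded, closed and convex, and let $f_1,\dots,f_l:S\to\mathbb R$ be convex and lower semicontinuous. Let $\Lambda\subset\Sigma_l$ be countable. For a dense set of $u\in X^*$, both of the following hold.*

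*(a) For every $\lambda\in\Lambda$, the function $\sum_i\lambda_if_i-u$ attains its minimum on $S$.*

*(b) There is a set $D$ of efficient solutions of (VOP)$_u$ such that $f^u(D)$ is a dense subset of $P^u$.*

*If the $f_i$ are continuous and convex on an open convex set containing $S$, then $D$ can be chosen so that all its points solve (SVVI)$_u$ and (MVVI)$_u$.*

*Proof* For $a\in\mathbb Q^l$ and $n\in\mathbb N$, consider the standard augmented Chebyshev scalarization
$$\psi_{a,n}(w)=\Big(1+\frac ln\Big)^{-1}\Big[\max_i(w_i-a_i)+\frac1n\sum_i(w_i-a_i)\Big].$$
It is convex, continuous and strictly increasing in each coordinate, and $\psi_{a,n}\circ f^u=\psi_{a,n}\circ f-u$. Apply Theorem 3.1 to the functions $\psi_{a,n}\circ f$ and $\sum_i\lambda_if_i$ with $\lambda\in\Lambda$, all extended by $+\infty$ outside $S$. Fix $u$ in the resulting dense set. Then (a) holds.

Let $x_{a,n}$ minimize $\psi_{a,n}\circ f^u$ on $S$, and let $D$ be the set of these points. The value $f^u(x_{a,n})$ minimizes $\psi_{a,n}$ on $E^u$. So this value belongs to $P^u$, and $x_{a,n}$ is efficient.

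Let $b\in P^u$. Choose $a^n\in\mathbb Q^l$ with $a^n\to b$, and put $w^n=f^u(x_{a^n,n})$. Then
$$\psi_{a^n,n}(w^n)\le\psi_{a^n,n}(b)\to0 .$$
Each $f_i-u$ has a continuous affine minorant and so is bounded below on $S$. It follows that $\limsup_n\max_i(w_i^n-b_i)\le0$. Hence $(w^n)$ is bounded, and each of its cluster points $w$ satisfies $w\in E^u$ and $w\le b$. Since $b$ is minimal, $w^n\to b$. This proves (b).

Under the additional hypothesis, apply the sum and maximum rules for convex subdifferentials at $x=x_{a,n}$. They give $\mu\in\Sigma_l$ and $\xi_i\in\partial f_i(x)$ with
$$\sum_i(\mu_i+1/n)\langle\xi_i-u,y-x\rangle\ge0\quad\text{for all }y\in S .$$
All the coefficients are positive, so $x$ solves (SVVI)$_u$. By monotonicity, the inequality persists when each $\xi_i$ is replaced by any element of $\partial f_i(y)$. Thus $x$ also solves (MVVI)$_u$. □

The next result allows operators that have no potential.

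**Theorem 4.2** *Let $X$, $S$ and $\Lambda$ be as in Theorem 4.1. For $i=1,\dots,l$ let $T_i=\partial f_i+N_i$, where $f_i$ is convex and Lipschitz on an open convex set containing $S$, and $N_i:S\rightrightarrows X^*$ is monotone with nonempty values and relatively weakly compact range. Then for a dense set of $u\in X^*$ the following holds: for every $\lambda\in\Lambda$ there is $x_\lambda\in S$ such that*
$$\sum_i\lambda_i\langle\xi_i-u,y-x_\lambda\rangle\ge0\quad\text{for all }y\in S,\ \xi_i\in T_i(y).$$
*If all $\lambda_i$ are positive, $x_\lambda$ solves (MVVI)$_u$ with $T_i$ in place of $\partial f_i$.*

*Proof* By Example 2.2 and Theorem 3.1, it suffices to show that $T=\sum_i\lambda_iT_i$ is approximately solvable. Fix $u$, and put $\varphi=\sum_i\lambda_if_i-u$ and $N=\sum_i\lambda_iN_i$. Let $W\subset X^*\times\mathbb R$ be the norm closed convex hull of the pairs
$$\big(\zeta,\ \varphi(y)+\langle\zeta,y\rangle\big),\qquad y\in S,\ \zeta\in N(y).$$
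By Krein's theorem $W$ is weakly compact. Put $\Theta(x;\zeta,c)=\varphi(x)+\langle\zeta,x\rangle-c$. The subgradient inequality gives
$$g_T(x,u)\le\max_{(\zeta,c)\in W}\Theta(x;\zeta,c)\quad(x\in S).$$

Let $(\zeta,c)$ be a convex combination, with weights $\theta_m$, of the pairs associated with $(y_m,\zeta_m)$. For $x=\sum_m\theta_my_m$,
$$\Theta(x;\zeta,c)\le\sum_m\theta_m\langle\zeta_m,x-y_m\rangle
=-\tfrac12\sum_{m,n}\theta_m\theta_n\langle\zeta_m-\zeta_n,y_m-y_n\rangle\le0 .$$
Since $S$ is bounded, $\inf_{x\in S}\Theta(x;\cdot)$ is norm continuous, and so it is nonpositive on $W$. The function $\Theta$ is convex in $x$, and it is affine and weakly continuous on $W$. Fan's minimax theorem [14] gives $\inf_S\max_W\Theta=\max_W\inf_S\Theta\le0$. □

**Remark 4.1** Theorem 4.3 of [9] gives one weak Minty solution under a compactness assumption. Theorem 4.1 uses no compactness and gives strong solutions whose values are dense in the front. It does so for a perturbed problem, so it does not contain the result of [9]. The perturbation cannot be omitted, as any functional that does not attain its norm shows for $S=B_X$ and $l=1$.

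## 5 Necessity of the hypotheses

We first consider the hypothesis on the space. The following example rests on the classical description of the support functionals of $B_{c_0}$, which also underlies [12].

**Theorem 5.1** *Suppose that $X$ contains a copy of $c_0$. There are a nonempty bounded closed convex set $S$ and $f_1,f_2\in X^*$ with the following properties.*

*(i) For every $u\in X^*$, the functional $tf_1+(1-t)f_2-u$ attains its minimum on $S$ for at most one $t$.*

*(ii) For all sufficiently small $u$, some point of $P^u$ is not a limit of values at efficient solutions.*

*Proof* Let $J:c_0\to X$ be an isomorphic embedding and put $S=J(B_{c_0})$. By the Hahn–Banach theorem, choose $f_1,f_2$ with
$$J^*f_1=(1,2,2^{-3},2^{-4},\dots),\qquad J^*f_2=(-2,-1,0,0,\dots).$$
A functional $v$ attains its minimum on $S$ exactly when $J^*v$ has finite support. Since $J^*(f_1-f_2)$ has infinite support, (i) follows.

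Let $J^*u=(u_n)$ have norm less than $1/2$. Put $t_1=(2+u_1)/3$ and $t_2=(1+u_2)/3$, which are distinct points of $(0,1)$. For $n=1,2$, the $n$th coordinate of $J^*(t_nf_1+(1-t_n)f_2-u)$ vanishes, whereas $f^u(Je_n)\ne0$. Hence the minimizers of $w\mapsto t_nw_1+(1-t_n)w_2$ on $E^u$ form a nondegenerate segment contained in $P^u$.

Near the midpoint of this segment, the boundary of the planar convex set $E^u$ coincides with the segment. Values at efficient solutions lie on that boundary. If they approached both midpoints, the minimum would be attained for both $t_1$ and $t_2$, contrary to (i). □

**Corollary 5.1** *Let $X$ be a Banach lattice or a closed subspace of an order continuous Banach lattice. The following are equivalent.*

*(a) $X$ contains no copy of $c_0$.*

*(b) The conclusion of Theorem 3.1 holds for every sequence of gap functions.*

*(c) For every nonempty bounded closed convex $S$ and every finite family of real convex lower semicontinuous objectives on $S$, assertion (b) of Theorem 4.1 holds for a dense set of $u$.*

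*(d) For every such $S$ and all $f_1,f_2\in X^*$, there is $u\in X^*$ such that both $f_1-u$ and $f_2-u$ attain their minima on $S$.*

*Proof* Under (a), $X$ satisfies (O), so (b), (c) and (d) follow from Theorems 3.1 and 4.1. If (a) fails, Theorem 5.1 contradicts each of them. □

We next consider countability. The proof passes from a non-representable operator to a compact set on which its weak\* density is continuous. This is a known device in the study of the RNP (compare [25]).

**Theorem 5.2** *For a Banach space $X$ the following are equivalent.*

*(a) $X$ has the RNP.*

*(b) For every nonempty bounded closed convex $S$ and all $f_1,f_2\in X^*$, there is $u\in X^*$ such that $tf_1+(1-t)f_2-u$ attains its minimum on $S$ for uncountably many $t\in[0,1]$.*

*More precisely, suppose that $X$ fails the RNP, and let $e^*\in X^*\setminus\{0\}$. Then there is a nonempty bounded closed convex $S$ such that the set of functionals attaining their minimum on $S$ is meagre and meets each line parallel to $e^*$ in an at most countable set.*

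*Proof* Assume (a). The functionals that attain their minimum on $S$ contain a dense $G_\delta$ set (see [6,26]). The map $(u,t)\mapsto tf_1+(1-t)f_2-u$ is continuous and open, so the preimage of this set is a dense $G_\delta$ in $X^*\times[0,1]$. By the Kuratowski–Ulam theorem, some section of the preimage is residual in $[0,1]$. This gives (b).

It remains to prove the last assertion, which contradicts (b) for $f_1=e^*$ and $f_2=-e^*$. The hyperplane $\ker e^*$ also fails the RNP. Hence there is a bounded operator $T:L_1[0,1]\to\ker e^*$ that is not representable by a bounded strongly measurable function [11]. Let $X_0$ be the closure of its range, which is separable. Choose $y_k\in B_{X^*}$ norming $X_0$, and bounded Borel representatives $\zeta_k$ of $T^*y_k$.

The map $I:X_0\to\mathbb R^{\mathbb N}$, $Ix=(\langle y_k,x\rangle)_k$, is continuous and injective. By the Lusin–Souslin theorem, its range is Borel and its inverse is Borel. If $\zeta(\omega)=(\zeta_k(\omega))_k$ belonged to $I(X_0)$ for almost every $\omega$, then $I^{-1}\circ\zeta$ would be strongly measurable, essentially bounded by $\|T\|$, and would represent $T$. So this is not the case. By Lusin's theorem, there is a compact $\Omega\subset[0,1]$ of positive measure on which every $\zeta_k$ is continuous and
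$$\zeta(\omega)\notin I(X_0)\quad\text{for all }\omega\in\Omega. \tag{5.1}$$

Choose $e\in X$ with $\langle e^*,e\rangle=1$. Let $S$ be the closure of the set of points
$$x(\rho)=T\rho+\Big(\int\omega\rho(\omega)\,d\omega\Big)e,$$
where $\rho$ ranges over the probability densities vanishing outside $\Omega$. Fix $v\in X^*$ and put $\psi(\omega)=T^*v(\omega)+\omega\langle v,e\rangle$. Then
$$\varphi(t):=\inf_S(v+te^*)=\operatorname*{ess\,inf}_{\omega\in\Omega}\big(\psi(\omega)+t\omega\big).$$

We claim that if $v$ attains its minimum at some $x\in S$, then the concave function $\varphi$ is not differentiable at zero. Suppose instead that $\omega_0=\varphi'(0)$ exists. Choose densities $\rho_n$ with $x(\rho_n)\to x$, so that $\int(\psi-\varphi(0))\rho_n\to0$. Using $t=\tau$ and $t=-\tau$, where $\tau>0$, we obtain
$$\psi(\omega)-\varphi(0)\ge\tau|\omega-\omega_0|-o(\tau)\quad\text{for almost every }\omega\in\Omega ,$$
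with $o(\tau)$ independent of $\omega$. Integrate against $\rho_n$, let $n\to\infty$, and then let $\tau\downarrow0$. This gives
$$\int|\omega-\omega_0|\,\rho_n(\omega)\,d\omega\to0 .$$
In particular, $\omega_0\in\Omega$, and $T\rho_n$ converges to $x_0=x-\omega_0e\in X_0$. Since $\zeta_k$ is continuous on $\Omega$,
$$\langle y_k,x_0\rangle=\lim_n\int\zeta_k\rho_n=\zeta_k(\omega_0)\quad\text{for every }k .$$
This contradicts (5.1) and proves the claim.

Thus the functionals that attain their minimum lie in the set where the continuous concave function $v\mapsto\inf_Sv$ is not differentiable in the direction $e^*$. This set meets each line parallel to $e^*$ in an at most countable set. It is also an $F_\sigma$ set with empty interior, and hence meagre. □

**Remark 5.1** Let $X$ be admissible and fail the RNP, as do $L_1[0,1]$ and the predual of the James tree space. Fix $\Lambda\subset\Sigma_2$. By Theorems 4.1 and 5.2, every convex lower semicontinuous two-objective problem on a nonempty bounded closed convex set can be made solvable for all weights in $\Lambda$ by a common linear perturbation *if and only if $\Lambda$ is countable*. Theorem 5.2 also shows that "dense" cannot be replaced by "residual" in Theorem 3.1 for any such space.

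**Remark 5.2** Two questions are not settled here. Outside the spaces of Corollary 5.1, admissibility is only a sufficient condition, and we have no characterization of the spaces in which the conclusion of Theorem 3.1 holds. Also, Theorem 5.2 concerns a perturbation common to both objectives. It does not decide whether separate perturbations of two objectives can always make all weighted sums solvable in some space without the RNP.
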